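# Joint Semicompactness Characterizes the Nonexpansive Mappings Whose Implicit Iteration Converges Strongly for Every Compatible Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The implicit iteration scheme of Ceng, Schaible and Yao, for an equilibrium problem and finitely many nonexpansive mappings in a Hilbert space, converges strongly when a common solution exists and one mapping is semicompact. We prove a converse. Fix admissible parameters and mappings with a common fixed point. The scheme converges strongly from every starting point, for every monotone equilibrium problem solved by one of the common fixed points, if and only if the mappings are jointly semicompact. If the equilibrium problem is only a convex constraint and the scheme is unperturbed, the exact condition is semicompactness at the boundary points of the common fixed point set. The proofs complete prescribed noncompact data to an example of Hundal's type. The same method identifies the closed convex sets $A$ for which alternating projections, or the Douglas–Rachford shadows in $A$, always converge in norm when the second set is closed, convex and meets $A$. They are the sets in which weak convergence to a boundary point implies norm convergence. A similar criterion holds for the projection method for cocoercive variational inequalities.

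**Keywords** Implicit iteration scheme · Equilibrium problem · Semicompact mapping · Alternating projections · Douglas–Rachford algorithm · Kadec–Klee property

## 1 Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space. Given a nonempty closed convex set $C\subset H$ and a bifunction $\Phi:C\times C\to\mathbb R$, we write $EP(\Phi)$ for the set of points $x\in C$ that solve the equilibrium problem

$$\Phi(x,y)\ge 0\quad\text{for all }y\in C. \tag{1}$$

Every bifunction below is assumed to satisfy the usual conditions:

- (A1) $\Phi(x,x)=0$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $x\in H$ there is then a unique $u=S_rx\in C$ with $\Phi(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $S_r$ is firmly nonexpansive, and its fixed point set $\operatorname{Fix}(S_r)$ equals $EP(\Phi)$ [4, 5]. If $\Phi=0$, then $S_r$ is the metric projection $P_C$.

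Let $T_1,\dots,T_N:H\to H$ be nonexpansive. Put $\Omega=\bigcap_i\operatorname{Fix}(T_i)$ and $T_{n+N}=T_n$. Xu and Ori [1] studied the implicit scheme

$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)T_nx_n . \tag{2}$$

**Theorem 1.1** [1] *If $\Omega\ne\emptyset$, $\alpha_n\in(0,1)$ and $\alpha_n\to0$, then the sequence (2) converges weakly to a point of $\Omega$.*

They asked which assumptions on the mappings or the parameters make the convergence strong. Zeng and Yao [2] perturbed (2) by a $\kappa$-Lipschitzian, $\eta$-strongly monotone mapping $F:H\to H$. Ceng, Schaible and Yao [3] then coupled it with problem (1):

$$u_{n-1}=S_{r_n}x_{n-1},\qquad x_n=\alpha_nu_{n-1}+(1-\alpha_n)\big[T_nx_n-\lambda_n\mu F(T_nx_n)\big]. \tag{3}$$

Here $0<\mu<2\eta/\kappa^2$ and $\lambda_n\in[0,1)$. Recall that $T$ is *semicompact* if every bounded sequence with $z_k-Tz_k\to0$ has a norm convergent subsequence. This notion goes back to Petryshyn [6].

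**Theorem 1.2** [3, Theorems 2.1 and 2.2] *Let $\Omega\cap EP(\Phi)\neq\emptyset$, $0<\alpha\le\alpha_n\le\beta<1$, $\liminf r_n>0$ and $\sum\lambda_n<\infty$. If $x_n-x_{n-1}\to0$, then the sequence (3) converges weakly to a point of $\Omega\cap EP(\Phi)$. If also one $T_i$ is semicompact, the convergence is strong.*

A related answer for (2) was given by Chidume and Shahzad [7]. Such a hypothesis is useful because it is checked on part of the data and then works whatever the remaining data are.

The alternating projections $(P_AP_C)^nx_0$ between two intersecting closed convex sets have a parallel history. They converge weakly to a point of $A\cap C$ [8]. They converge in norm if one set is compact [9], if one set is uniformly convex, or if one set meets the interior of the other [10]; see also [11]. Some hypothesis is needed.

**Theorem 1.3** [12] *In $\ell^2$ there are a closed half-space and a closed convex cone, meeting only at the origin, for which some sequence of alternating projections does not converge in norm.*

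Counterexamples are also known for averaged mappings [13], gradient flows [14], the proximal point algorithm [15], gradient projection [17] and Douglas–Rachford splitting [18]. Theorem 1.3 was simplified in [16]. Recently Bùi, Luo and Wang [19] gave a counterexample for the Douglas–Rachford algorithm with two convex sets, and Bauschke and Tung [20] treated Cesàro means of alternating projections. These works use specially chosen data. They do not decide whether a *given* mapping or set can occur in a counterexample. The closest characterization known to us is that of Kopecká [21], which concerns linear projections taken in arbitrary order.

We determine exactly which data force strong convergence. Call the parameters of (3) *admissible* if, for some $\beta<1$ and $r>0$,

$$0<\alpha_n\le\beta,\qquad r_n\ge r,\qquad \Lambda:=\sum_n\lambda_n/\alpha_n<\infty. \tag{4}$$

This covers the parameters of Theorems 1.1 and 1.2. Our results, which concern convergence from every starting point, are as follows.

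- For any fixed admissible parameters, (3) converges strongly for every bifunction with $EP(\Phi)\cap\Omega\ne\emptyset$ exactly when the $T_i$ are jointly semicompact (Theorem 3.1).
- For the unperturbed scheme, we find the exact condition when only convex constraints are allowed (Theorem 3.2), and when the parameters may be tuned to each problem (Theorem 3.3).
- We characterize the convex sets that force norm convergence of alternating projections and of Douglas–Rachford shadows in consistent problems (Theorem 3.4). We do the same for cocoercive operators in the projection method (Theorem 3.5).

This answers the question of Xu and Ori for hypotheses that leave one ingredient of the problem arbitrary. Hypotheses on all the data together, such as linearity or an error bound, are a different matter. In each theorem sufficiency follows from standard arguments, and the new content is necessity.

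We write $\rightharpoonup$ for weak convergence. Boundaries and interiors are taken in $H$.

**Definition 1.1** The *residual* of a finite family $\mathcal V$ of nonexpansive self-maps of $H$ is $\rho(x)=\max_{V\in\mathcal V}\|x-Vx\|$. The family has *defect $\ell>0$ at $p$* if there is a sequence with

$$z_k\rightharpoonup p,\qquad \rho(z_k)\to0,\qquad\|z_k-p\|\to\ell .$$

It is *semicompact at $p$* if it has no defect at $p$. It is *jointly semicompact* if it is semicompact at each common fixed point.

The residual is 2-Lipschitzian. By the demiclosedness principle [22], $z_k\rightharpoonup p$ and $\rho(z_k)\to0$ imply $\rho(p)=0$. Thus joint semicompactness means that every bounded sequence with $\rho(z_k)\to0$ has a norm convergent subsequence. For one mapping this is ordinary semicompactness.

**Definition 1.2** Let $A$ be closed and convex, and let $p\in A$. We call $p$ a *point of continuity* of $A$ if every sequence in $A$ that converges weakly to $p$ converges in norm. We call $p$ a *support point* if $\sup_{x\in A}\langle h,x-p\rangle=0$ for some $h\ne0$. The set $A$ has the *Kadec–Klee property* if all its boundary points are points of continuity.

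Clearly $p$ is a point of continuity of $A$ exactly when $P_A$ is semicompact at $p$. We shall often use that a firmly nonexpansive mapping $V$ satisfies

$$\|Vx-z\|^2+\|x-Vx\|^2\le\|x-z\|^2\qquad(z\in\operatorname{Fix}(V)). \tag{5}$$

**Lemma 1.1** *Let $T$ be nonexpansive, $0<\alpha<1$ and $c=(1-\alpha)/\alpha$. Let $Ju$ be the solution of $x=\alpha u+(1-\alpha)Tx$.*

(i) *$J=(I+c(I-T))^{-1}$ is firmly nonexpansive, $\operatorname{Fix}(J)=\operatorname{Fix}(T)$, and $\|Jq-q\|\le\min\{c\|q-Tq\|,\operatorname{dist}(q,\operatorname{Fix}(T))\}$.*

(ii) *If $u=S_rx$, then $\|S_su-u\|\le(s/r)\|x-u\|$ for all $s>0$. Moreover, $\|S_sq-q\|\le(2+s)\|S_1q-q\|$.*

(iii) *$Ju\to P_{\operatorname{Fix}(T)}u$ as $\alpha\to0$, and $S_rx\to P_{EP(\Phi)}x$ as $r\to\infty$, provided these sets are nonempty.*

*Proof* (i) $J$ is a resolvent of the monotone operator $I-T$. The two bounds follow from $q=J(q+c(q-Tq))$ and from (5).

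(ii) The definition of $S_r$ gives $u=S_s(u+(s/r)(x-u))$, which proves the first bound. For the second, apply the first to $u=S_1q$ and use that $I-S_s$ is 2-Lipschitzian.

(iii) The first limit is Browder's theorem [23]. For $T=S_1$, the identity in (ii) gives $Jx=\alpha x+(1-\alpha)S_{1/\alpha}x$, and the second limit follows. □

**Lemma 1.2** *If $z$ is a convex combination of points $z_i$ of the unit ball with $\rho(z_i)\le\sigma$, then $\rho(z)^2\le4\sigma+\sigma^2$.*

*Proof* Let $z=\sum t_iz_i$ and $V\in\mathcal V$. Then $\|Vz-z\|^2=\sum t_i(\|Vz-z_i\|^2-\|z-z_i\|^2)$. Now use $\|Vz-z_i\|\le\|z-z_i\|+\sigma$ and $\|z-z_i\|\le2$. □

Let $J_n$ and $c_n$ be the objects of Lemma 1.1 for $T_n$ and $\alpha_n$, and put $U_n=J_nS_{r_n}$. Then $c_n\ge1-\beta$, and the unperturbed scheme reads $x_n=U_nx_{n-1}$. The next proposition is a routine variant of Theorem 1.2. It shows that the hypothesis $x_n-x_{n-1}\to0$ holds automatically.

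**Proposition 1.1** *Let the parameters be admissible and $\Omega\cap EP(\Phi)\ne\emptyset$. Then $x_n-u_n$, $x_n-x_{n-1}$, $x_n-S_1x_n$ and all $x_n-T_ix_n$ tend to zero, and $\{x_n\}$ converges weakly to a point of $\Omega\cap EP(\Phi)$. If $EP(\Phi)$ meets the interior of $\Omega$, then $\sum\|x_n-u_{n-1}\|<\infty$.*

*Proof* Let $p\in\Omega\cap EP(\Phi)$. Since $I-\lambda_n\mu F$ is nonexpansive,

$$\|x_n-p\|\le\alpha_n\|x_{n-1}-p\|+(1-\alpha_n)\big(\|x_n-p\|+\lambda_n\mu\|Fp\|\big).$$

Hence $\|x_n-p\|\le\|x_{n-1}-p\|+\mu\|Fp\|\lambda_n/\alpha_n$, and $\|x_n-p\|$ converges. Put $\tilde x_n=U_nx_{n-1}$. From $x_n=J_n(u_{n-1}-c_n\lambda_n\mu F(T_nx_n))$ we get

$$\|x_n-\tilde x_n\|\le M\lambda_n/\alpha_n,\qquad M=\mu\|Fp\|+\mu\kappa\big(\|x_0-p\|+\mu\Lambda\|Fp\|\big). \tag{6}$$

Two applications of (5) give

$$\|x_{n-1}-u_{n-1}\|^2+\|u_{n-1}-\tilde x_n\|^2\le\|x_{n-1}-p\|^2-\|\tilde x_n-p\|^2 . \tag{7}$$

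The right side tends to zero, so $x_n-u_n\to0$ and $x_n-x_{n-1}\to0$. Lemma 1.1(ii) gives $x_n-S_1x_n\to0$. Since

$$g_n:=u_{n-1}-\tilde x_n=c_n(\tilde x_n-T_n\tilde x_n),$$

we have $x_n-T_nx_n\to0$, and by periodicity $x_n-T_ix_n\to0$ for each $i$. All weak cluster points therefore lie in $\Omega\cap EP(\Phi)$, and Opial's lemma [22] gives weak convergence.

Finally, suppose that the closed ball of radius $\theta>0$ about $p$ lies in $\Omega$. Since $\langle g_n,\tilde x_n-z\rangle\ge0$ for $z\in\Omega$, we have $\langle g_n,\tilde x_n-p\rangle\ge\theta\|g_n\|$. Thus $2\theta\|g_n\|\le\|x_{n-1}-p\|^2-\|\tilde x_n-p\|^2$. Summing and using (6) proves the last assertion. □

## 2 Divergence Theorem

In this section we turn a defect into a divergent orbit. We use a finely divided chain of quarter circles, in the tradition of [12, 13, 16], and a convex function with rapidly decreasing weights, as in [14, 15]. Those works follow the orbit of specially constructed mappings. Ours are prescribed, so we need an argument that uses only two general properties of the orbit.

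For the two lemmas below, let $\rho$ be the residual of a family with common fixed point set $E$ and with defect $1$ at the origin. Let $\{z_k\}$ be as in Definition 1.1. If $Y$ is a finite-dimensional subspace, then $P_Yz_k\to0$. Normalizing $z_k-P_Yz_k$ shows that

$$\inf\{\rho(e):\ \|e\|=1,\ e\perp Y\}=0. \tag{8}$$

Hence there are orthonormal sequences $\{e_k\}$ with $\rho(e_k)\to0$, and they can be taken orthogonal to any given vector. We call such sequences *almost fixed*. Fix one and put $\Delta=\overline{\operatorname{conv}}\{0,e_1,e_2,\dots\}$.

Let $\mathcal G$ be the class of convex functions $f:H\to[0,\infty)$ that have a 1-Lipschitzian gradient and vanish exactly at $0$. Each $f\in\mathcal G$ satisfies

$$f(x)\le\tfrac12\|x\|^2,\qquad\|\nabla f(x)\|^2\le2f(x),\qquad f(x)\le\langle\nabla f(x),x\rangle,$$

and $I-\nabla f$ is firmly nonexpansive by the Baillon–Haddad theorem [22]. Put

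$$Z_f(\sigma)=\{q\in\Delta:\ \rho(q)\le\sigma,\ f(q)\le\sigma\}.$$

**Definition 2.1** A *modulus* assigns an integer $L=L(m,t)>m$ and a number $\sigma=\sigma(m,t)>0$ to each integer $m\ge0$ and each $t\in(0,1]$. A sequence $\{x_n\}_{n\ge0}$ *obeys the modulus for $f$* if the following hold for all $m$ and $t$.

- (H1) $\|x_{n'}-q\|\le\|x_n-q\|+t$ whenever $0\le n\le n'\le L$ and $q\in Z_f(\sigma)$.
- (H2) There are $n\in(m,L]$ and $a\in H$ such that $f(a)\le t$ and $|\langle x_n-a,q\rangle|\le t$ for all $q\in Z_f(\sigma)$.

The last inequality holds in particular when $\|x_n-a\|\le t$.

**Lemma 2.1** *For every modulus and every $\delta\in(0,1/2)$ there are $f\in\mathcal G$ and points $q_1,q_2,\ldots\in\Delta$, with $\|q_j\|=1/\sqrt2$ and $\rho(q_j)\le\delta$, that have the following property. If $\{x_n\}$ obeys the modulus for $f$ and $\|x_0-q_1\|\le\delta/2$, then each $x_n$ lies within $\delta$ of some $q_j$, and $\{x_n\}$ does not converge strongly.*

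*Proof* *Step 1: the points.* Let $\{e'_k\}$ be a subsequence of $\{e_k\}$, to be chosen in Step 2, and let $m_k$ be positive integers. List the points

$$\frac1{\sqrt2}\Big(\cos\frac{i\pi}{2m_k}\,e'_k+\sin\frac{i\pi}{2m_k}\,e'_{k+1}\Big),\qquad k\ge1,\quad0\le i<m_k,$$

as $q_1,q_2,\dots$ in lexicographic order of $(k,i)$. The points of the $k$th arc lie in $\operatorname{conv}\{0,e_k',e'_{k+1}\}$. The numbers $\omega_j=\|q_j-q_{j+1}\|\le1$ do not depend on the subsequence, and $\sum\omega_j^2\le(\pi^2/8)\sum1/m_k$. Choose the $m_k$, and numbers $\varepsilon_j>0$, so that

$$\sum_j(\omega_j^2+9\varepsilon_j)\le\tfrac34\delta^2. \tag{9}$$

Let $Q_j=\overline{\operatorname{conv}}\{0,q_j,q_{j+1},\dots\}$. These sets decrease. If $q_j$ is on the $k$th arc, then $Q_j$ lies in the closed span of $e_k',e_{k+1}',\dots$, so $\bigcap_jQ_j=\{0\}$. We claim that

$$2\langle x,q_j-q_{j+1}\rangle\le\omega_j^2\qquad(x\in Q_j). \tag{10}$$

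Equality holds for $x=q_j$, so it suffices to show that $\langle q_l,q_j-q_{j+1}\rangle\le0$ for $l>j$. The points $q_j$ and $q_{j+1}$ lie on one closed arc, say the $k$th, at angles $\phi<\phi'\le\pi/2$. If $q_l$ is on this arc at an angle $\psi\ge\phi'$, use $\cos(\psi-\phi)\le\cos(\psi-\phi')$. Otherwise $q_l\perp e_k'$ and $\langle q_l,e'_{k+1}\rangle\ge0$, and we use $\sin\phi\le\sin\phi'$.

*Step 2: the function.* Start from $w_1=1/2$, $L_0=0$ and $\sigma_0=\delta$. Define recursively

$$t_j=\tfrac12w_j\varepsilon_j^2,\qquad L_j=L(L_{j-1},t_j),$$
$$\sigma_j=\min\{\sigma_{j-1},\sigma(L_{j-1},t_j)\},\qquad w_{j+1}=\min\{w_j/2,\sigma_j\}.$$

These numbers do not depend on the subsequence either. Each $e'_k$ enters only finitely many $q_j$. By Lemma 1.2 we can therefore choose the subsequence so that $\rho(q_j)\le\sigma_j$ for all $j$. Put

$$f(x)=\frac12\sum_jw_j\operatorname{dist}(x,Q_j)^2 .$$

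Since $\nabla f=\sum w_j(I-P_{Q_j})$ and $\sum w_j\le1$, we have $f\in\mathcal G$. Also

$$f(q_j)\le\frac14\sum_{l>j}w_l\le w_{j+1}\le\sigma_j.$$

As $\sigma_{j+1}\le\sigma_j$, both $q_j$ and $q_{j+1}$ belong to $Z_f(\sigma_j)$.

*Step 3: the sequence.* Let $\{x_n\}$ be as in the statement. Apply (H2) with $(m,t)=(L_{j-1},t_j)$ to obtain $n_j\in(L_{j-1},L_j]$ and a point $a_j$. From $f(a_j)\le t_j$ we get $\operatorname{dist}(a_j,Q_j)\le\varepsilon_j$. Since $\|q_j\|=\|q_{j+1}\|$, (10) and (H2) give

$$\|x_{n_j}-q_{j+1}\|^2-\|x_{n_j}-q_j\|^2=2\langle x_{n_j},q_j-q_{j+1}\rangle\le\omega_j^2+2\varepsilon_j+4t_j\le\omega_j^2+6\varepsilon_j .$$

Put $n_0=0$ and $d_j=\|x_{n_{j-1}}-q_j\|$. If $d_j\le1$, then (H1) gives

$$\|x_n-q_j\|^2\le(d_j+\varepsilon_j)^2\le d_j^2+3\varepsilon_j\qquad(n_{j-1}\le n\le n_j),$$

and hence $d_{j+1}^2\le d_j^2+\omega_j^2+9\varepsilon_j$. Since $d_1\le\delta/2$, induction and (9) show that $\|x_n-q_j\|\le\delta$ for all $j$ and all $n\in[n_{j-1},n_j]$.

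These intervals cover all indices. The sequence also passes successively within $\delta<1/2$ of the points $e_k'/\sqrt2$, whose mutual distances equal $1$. It is therefore not a Cauchy sequence. □

To apply the lemma we must exhibit one modulus that serves for all $f\in\mathcal G$. We may assume $\|x_0\|\le1$, because $1/\sqrt2+\delta/2<1$.

Condition (H1) will always be checked in the same way. Suppose that $x_n=W_nx_{n-1}$, where $W_n$ is nonexpansive and

$$\|W_nq-q\|\le M_n\sqrt\sigma\qquad(0<\sigma\le1,\ q\in Z_f(\sigma)), \tag{11}$$

with $M_n$ independent of $f$. Then $\|x_n-q\|\le\|x_{n-1}-q\|+M_n\sqrt\sigma$. Once $L$ has been chosen, (H1) holds for all small $\sigma$.

To obtain a convex set in place of a function, we use an epigraph. This requires a direction that leads out of $E$, even when $E$ has no supporting hyperplane at the origin.

**Lemma 2.2** *Suppose that $0$ is a boundary point of $E$. Then one can choose the almost fixed sequence, a closed convex subset $D\supset\Delta$ of the unit ball, and a unit vector $h$ so that*

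$$(D+sh)\cap E=\emptyset\quad\text{for all }s>0. \tag{12}$$

*If $0$ is a support point of $E$, then $D$ can be the closed unit ball of $h^\perp$.*

*Proof* At a support point, take a unit vector $h$ with $\sup_E\langle h,\cdot\rangle=0$, and take the $e_k$ in $h^\perp$.

Suppose that $0$ is not a support point. Choose $b_l\notin E$ with $b_l\to0$, and let $v_l$ be the unit vector in the direction of $b_l-P_Eb_l$. Then

$$\sup_E\langle v_l,\cdot\rangle=\langle v_l,P_Eb_l\rangle\to0.$$

A nonzero weak cluster point of $\{v_l\}$ would support $E$ at $0$. Hence $v_l\rightharpoonup0$.

Given $e_1,\dots,e_{k-1}$, choose $v_k'$ among the $v_l$ so that $\sup_E\langle v'_k,\cdot\rangle\le1/k$ and $|\langle v_k',e_i\rangle|\le1/k$ for $i<k$. Then use (8) to choose a unit vector $e_k$, orthogonal to $e_1,\dots,e_{k-1},v'_1,\dots,v_k'$, with $\rho(e_k)\le1/k$. Let $D=\Delta$.

The convex set $E-D$ contains $0$, and it is closed because $D$ is weakly compact. Since $\sup_{E-D}\langle v_k',\cdot\rangle\le2/k$, it is not a neighborhood of $0$. By Baire's theorem it is not absorbing. So there is a unit vector $h$ with $sh\notin E-D$ for all $s>0$, which is (12). □

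For $f\in\mathcal G$ define

$$C_f=\{a+sh:\ a\in D,\ f(a)\le s\le1\}.$$

This set has two properties, of which only the second uses (12).

**(C1)** $C_f$ is convex and weakly compact, being a continuous linear image of such a set. It contains $q+f(q)h$ for every $q\in\Delta$. Hence $0\in C_f$, and $\operatorname{dist}(q,C_f)\le\sigma$ for $q\in Z_f(\sigma)$. It also contains $D+[\frac12,1]h$, so it has nonempty interior when $D$ is the unit ball of $h^\perp$.

**(C2)** $C_f\cap E=\{0\}$. Moreover, let $\rho'$ be the residual of any finite family with common fixed point set $E$. For $t\in(0,1]$, let $\tau(t)$ be the infimum of $\rho'$ on $D+[t/2,1]h$. This set is weakly compact and misses $E$, so $\tau(t)>0$ by demiclosedness. The number $\tau(t)$ does not depend on $f$, and

$$u\in C_f,\ \ \rho'(u)<\tau(t)\quad\Longrightarrow\quad \|u-a\|\le t/2\ \text{ and }\ f(a)\le t\ \text{ for some }a. \tag{13}$$

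Indeed, $u=a+sh$ with $f(a)\le s<t/2$.

**Theorem 2.1** *Fix $\beta\in(0,1)$, $r>0$ and positive numbers $R_n$. Consider scheme (3) with*

$$\lambda_n=0,\qquad1/R_n\le\alpha_n\le\beta,\qquad r\le r_n\le R_n. \tag{14}$$

*Let $p\in H$ and $0<d<\ell/\sqrt2$. In each case below, the given data can be completed so that $p$ is the only common solution and*

$$\|x_n-p\|\ge d\quad\text{for all }n.$$

*This bound holds for all parameters (14) and all $x_0$ in one open ball contained in $\{x:\|x-p\|\le\ell\}$.*

(i) *Given are $\Phi$ and $T_1,\dots,T_N$, with $N\ge0$, such that $\{S_1,T_1,\dots,T_N\}$ has defect $\ell$ at $p$. One adds a firmly nonexpansive mapping $T_{N+1}$.*

(ii) *Given are $T_1,\dots,T_N$ with defect $\ell$ at $p$. One adds $\Phi(x,y)=f(y)-f(x)$ on $H\times H$, where $f$ is convex with Lipschitzian gradient.*

(iii) *Given are $T_1,\dots,T_N$ with defect $\ell$ at a boundary point $p$ of $\Omega$. One adds $\Phi=0$ on a bounded closed convex set $C$, which has nonempty interior if $p$ is a support point of $\Omega$.*

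(iv) *If in case (iii) the projections onto the sets $\operatorname{Fix}(T_i)$ have defect $\ell$ at $p$, then one such set $C$ and one ball serve for all sequences $\{\alpha_n\}\subset(0,\beta]$.*

*Proof* The substitution $x\mapsto(x-p)/\ell$, with bifunctions divided by $\ell^2$, reduces the theorem to $p=0$ and $\ell=1$. We apply Lemma 2.1 with $\delta=(1/\sqrt2-d)/2$. In each case we attach the added object to an arbitrary $f\in\mathcal G$. We then find a modulus, independent of $f$ and of the parameters, that is obeyed by all orbits with $\|x_0\|\le1$. Along these orbits $\|x_n\|\le\|u_{n-1}\|\le\|x_{n-1}\|$.

(i) Let $T_{N+1}=I-\nabla f$, whose only fixed point is $0$. If $q\in Z_f(\sigma)$ and $\sigma\le1$, then $\|q-T_iq\|\le\sqrt{2\sigma}$ for $i\le N+1$. By Lemma 1.1,

$$\|U_nq-q\|\le\|S_{r_n}q-q\|+\|J_nq-q\|\le(2+2R_n)\sqrt{2\sigma}.$$

This is (11). When $N+1$ divides $n$, we have $u_{n-1}=x_n+c_n\nabla f(x_n)$, and so

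$$\|x_{n-1}\|^2\ge\|x_n\|^2+2(1-\beta)f(x_n).$$

Thus (H2) holds with $a=x_n$ and $L=m+(N+1)\lceil1/((1-\beta)t)\rceil$.

(ii) Here $S_s=(I+s\nabla f)^{-1}$ and $EP(\Phi)=\{0\}$. Since $\|S_sq-q\|\le s\|\nabla f(q)\|$, we get (11) in the form $\|U_nq-q\|\le2R_n\sqrt{2\sigma}$. Moreover,

$$\|x_{n-1}\|^2\ge\|u_{n-1}\|^2+2rf(u_{n-1})\ge\|x_n\|^2+\|x_n-u_{n-1}\|^2+2rf(u_{n-1}).$$

Among any $K$ consecutive indices there is therefore one with $\|x_n-u_{n-1}\|^2+2rf(u_{n-1})\le1/K$. This gives (H2) with $a=u_{n-1}$ and $L=m+K$, where $K$ depends only on $r$ and $t$.

(iii) Apply Lemma 2.2 with $E=\Omega$ and let $C=C_f$. By (C1) and Lemma 1.1(i), $\|U_nq-q\|\le(1+R_n)\sigma$, so (11) holds.

Divide $(m,m+KN]$ into $K$ blocks of $N$ consecutive indices. By (7), there is a block in which all the distances $\|x_{n-1}-u_{n-1}\|$ and $\|u_{n-1}-x_n\|$ are at most $K^{-1/2}$. Fix $n$ in this block. For each $i$ the block contains an index $n'$ with $T_{n'}=T_i$, and

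$$\|x_{n'}-T_ix_{n'}\|=\frac{\|u_{n'-1}-x_{n'}\|}{c_{n'}}\le\frac{K^{-1/2}}{1-\beta},\qquad\|u_{n-1}-x_{n'}\|\le2NK^{-1/2}.$$

Hence

$$\max_i\|u_{n-1}-T_iu_{n-1}\|\le\big(4N+(1-\beta)^{-1}\big)K^{-1/2}.$$

Choose $K$ so that this bound is less than $\tau(t)$ and $K^{-1/2}\le t/2$. Since $u_{n-1}\in C_f$, (13) gives (H2) with $L=m+KN$.

(iv) Repeat (iii), now using $\rho(x)=\max_i\operatorname{dist}(x,\operatorname{Fix}(T_i))$ in Lemmas 2.1 and 2.2. Lemma 1.1(i) gives $\|U_nq-q\|\le2\sigma$ for all weights. The proof of (H2) is unchanged, with $\rho'$ in (13) the residual of the $T_i$. It used only $\alpha_n\le\beta$. □

**Remark 2.1** The constant $1/\sqrt2$ is best possible. Let $\{e_k\}$ be orthonormal, let $A=\{\sum t_ke_k:t_k\ge0,\ \sum t_k\le1\}$ and let $T_1=P_A$. This mapping has defect $1$ at $0$. Suppose that, for some completion of the data, $x_n\rightharpoonup0$ and $\lim\|x_n\|^2>\frac12+\varepsilon$ with $\varepsilon>0$.

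By Proposition 1.1, $x_n-P_Ax_n\to0$. Since $\sum t_k^2\le\max t_k$ on $A$, for large $n$ one coordinate of $P_Ax_n$ exceeds $\frac12+\varepsilon$, and all the others are below $\frac12$. As $x_n-x_{n-1}\to0$, the index of that coordinate is eventually constant. This contradicts $x_n\rightharpoonup0$.

## 3 Convergence Theorems

We begin with the converse of Theorem 1.2.

**Theorem 3.1** *Let $T_1,\dots,T_N$ be nonexpansive self-maps of $H$ with $\Omega\ne\emptyset$. Fix $F$, $\mu$ and any admissible parameters. The following are equivalent.*

(a) *The family $\{T_1,\dots,T_N\}$ is jointly semicompact.*

(b) *For every $C$ and every bifunction $\Phi$ satisfying (A1)–(A4) with $\Omega\cap EP(\Phi)\ne\emptyset$, scheme (3) converges strongly from every starting point.*

(c) *For every nonexpansive $T_{N+1}$ with a fixed point in $\Omega$, scheme (3) for $T_1,\dots,T_{N+1}$, with $C=H$ and $\Phi=0$, converges strongly from every starting point.*

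*Proof* By Proposition 1.1, (a) implies (b) and (c).

Suppose that the family has defect $\ell$ at some $p\in\Omega$. Let $M$ be the constant in (6), with $\|x_0-p\|$ replaced by $\ell$. Choose a multiple $n_0$ of $N(N+1)$ such that

$$M\sum_{n>n_0}\lambda_n/\alpha_n\le\ell/4.$$

Apply Theorem 2.1 with $d=\ell/2$ and $R_n=\max\{1/\alpha_{n_0+n},r_{n_0+n}\}$. Use case (ii) for (b), and case (i) with $S_1=I$ for (c). We obtain completed data and a point $x_{n_0}$ with $\|x_{n_0}-p\|\le\ell$. The unperturbed orbit started there at time $n_0$ stays at distance at least $\ell/2$ from $p$.

By (6) and the nonexpansiveness of the $U_n$, the perturbed orbit stays within $\ell/4$ of the unperturbed one. By Proposition 1.1 it converges weakly to the only solution $p$. So it does not converge strongly.

It remains to reach $x_{n_0}$ from time $0$. For $n=n_0,\dots,1$, solve the second equation of (3) for $u_{n-1}$. Then put $x_{n-1}=u_{n-1}+r_n\nabla f(u_{n-1})$ for (b), and $x_{n-1}=u_{n-1}$ for (c). The orbit of the resulting $x_0$ passes through $x_{n_0}$. □

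When the equilibrium problem is only a constraint, as in [3, Corollary 2.3], less is needed.

**Theorem 3.2** *Let $\Omega\ne\emptyset$ and fix weights $0<\alpha_n\le\beta<1$. The scheme*

$$x_n=\alpha_nP_Cx_{n-1}+(1-\alpha_n)T_nx_n$$

*converges strongly, for every $x_0$ and every closed convex set $C$ meeting $\Omega$, if and only if $\{T_1,\dots,T_N\}$ is semicompact at every boundary point of $\Omega$.*

*Proof* Necessity follows from Theorem 2.1(iii) and Proposition 1.1.

For sufficiency, let $p\in\Omega\cap C$ be the weak limit. If $p$ is a boundary point of $\Omega$, the hypothesis gives $x_n\to p$. Otherwise $\sum\|x_n-u_{n-1}\|<\infty$ by Proposition 1.1. Since

$$\|u_n-u_{n-1}\|=\|P_Cx_n-P_Cu_{n-1}\|\le\|x_n-u_{n-1}\|,$$

the sequence $\{u_n\}$ converges strongly, and so does $\{x_n\}$. □

Next we allow the parameters to be chosen with full knowledge of the problem and the starting point. Then only the fixed point sets matter.

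**Theorem 3.3** *Let $\Omega\ne\emptyset$, $\beta\in(0,1)$ and $\lambda_n=0$. The following are equivalent.*

(a) *The family of projections onto $\operatorname{Fix}(T_1),\dots,\operatorname{Fix}(T_N)$ is semicompact at every boundary point of $\Omega$.*

(b) *For every bifunction with $\Omega\cap EP(\Phi)\ne\emptyset$ and every $x_0$, there are $\alpha_n\in(0,\beta]$ and $r_n\ge1$ for which (3) converges strongly.*

*Proof* If (a) fails, then (b) fails by Theorem 2.1(iv) and Proposition 1.1. Note that $S_r=P_C$ does not depend on $r$.

Assume (a). By Lemma 1.1(iii) we can choose $r_n$ and then $\alpha_n$, step by step, so that

$$\|u_{n-1}-P_{EP(\Phi)}x_{n-1}\|\le2^{-n},\qquad\operatorname{dist}(x_n,\operatorname{Fix}(T_n))\le2^{-n}.$$

By Proposition 1.1, $x_n\rightharpoonup p\in\Omega\cap EP(\Phi)$ and $x_n-x_{n-1}\to0$. Hence $\operatorname{dist}(x_n,\operatorname{Fix}(T_i))\to0$ for each $i$. If $p$ is a boundary point of $\Omega$, then (a) gives $x_n\to p$. Otherwise $\sum\|x_n-u_{n-1}\|<\infty$, and

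$$\|u_n-x_n\|\le2^{-n-1}+\operatorname{dist}(x_n,EP(\Phi))\le2^{1-n}+\|x_n-u_{n-1}\|.$$

So the orbit has finite length. □

We now turn to two convex sets $A$ and $C$. The Douglas–Rachford algorithm is

$$y_n=P_Ax_n,\qquad u_n=P_C(2y_n-x_n),\qquad x_{n+1}=x_n+u_n-y_n, \tag{15}$$

and $\{y_n\}$ is its shadow sequence. The mapping $W:x_n\mapsto x_{n+1}$ equals $\frac12(I+(2P_C-I)(2P_A-I))$ and is firmly nonexpansive. If $A\cap C\ne\emptyset$, then $\{y_n\}$ converges weakly to a point of $A\cap C$ [24].

**Theorem 3.4** *For a nonempty closed convex set $A\subset H$, the following are equivalent.*

(a) *$A$ has the Kadec–Klee property.*

(b) *For every closed convex $C$ meeting $A$ and every $x_0$, the sequence $(P_AP_C)^nx_0$ converges in norm.*

(c) *For every closed convex $C$ meeting $A$ and every $x_0$, the shadow sequence of (15) converges in norm.*

*Moreover, (b) restricted to sets $C$ with nonempty interior holds if and only if every support point of $A$ is a point of continuity.*

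*Proof* (a)⇒(b). The iterates lie in $A$ and converge weakly to some $p\in A\cap C$. If $p$ is a boundary point of $A$, use (a). Otherwise $C$ meets the interior of $A$, and [10] applies.

(b)⇒(a). Suppose that a boundary point $p$ is not a point of continuity. Apply Theorem 2.1(iv) to $T_1=P_A$ with $\beta=1/2$. For a constant weight $\alpha$, the implicit step is $\alpha I+(1-\alpha)P_A$. We obtain $C$, $x_0$ and $d>0$ such that $A\cap C=\{p\}$ and

$$\big\|\big((\alpha I+(1-\alpha)P_A)P_C\big)^nx_0-p\big\|\ge d\qquad(n\ge0,\ 0<\alpha\le\tfrac12).$$

Letting $\alpha\to0$ with $n$ fixed gives $\|(P_AP_C)^nx_0-p\|\ge d$. So (b) fails.

If $p$ is a support point, this set $C$ has nonempty interior. That proves necessity in the last assertion of the theorem. For sufficiency, let $C$ have nonempty interior. If $A$ meets this interior, [10] applies. If not, a hyperplane separates $A$ from $C$. The weak limit is then a support point of $A$, and hence a point of continuity.

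(a)⇒(c). Let $y_n\rightharpoonup p\in A\cap C$ and put $g_n=x_n-y_n$. If $p$ is a boundary point of $A$, use (a). Otherwise $A$ contains a closed ball of radius $\theta>0$ about $p$, and

$$\|2y_n-x_n-p\|^2=\|x_n-p\|^2-4\langle g_n,y_n-p\rangle\le\|x_n-p\|^2-4\theta\|g_n\|.$$

Hence $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\theta\|g_n\|$, and $\sum\|g_n\|<\infty$. Since $u_{n+1}=P_C(u_n+g_n-2g_{n+1})$, the sequence $\{u_n\}$ has finite length. Therefore $y_{n+1}=u_n+g_n-g_{n+1}$ converges.

(c)⇒(a). Suppose that (a) fails. After a translation and a dilation, $P_A$ has defect $1$ at the boundary point $0$. Use Lemma 2.2 with $\rho=\operatorname{dist}(\cdot,A)$, and let $C=C_f$. For $q\in Z_f(\sigma)$,

$$\|Wq-q\|=\|P_C(2P_Aq-q)-P_Aq\|\le3\|P_Aq-q\|+\|P_Cq-q\|\le4\sigma,$$

so (11) holds.

To check (H2), let $\|x_0\|\le1$. Then $x_n$, $y_n$, $u_n$ and $g_n=x_n-y_n$ lie in the unit ball, and (5) gives $\sum\|y_n-u_n\|^2\le1$. So some $n\in(m,m+K]$ satisfies $\|y_n-u_n\|\le\xi:=K^{-1/2}$. For $q\in Z_f(\sigma)$, the projection inequalities are

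$$\langle g_n,P_Aq-y_n\rangle\le0,\qquad\langle y_n-u_n-g_n,P_Cq-u_n\rangle\le0.$$

They imply $-3\xi-\sigma\le\langle g_n,q-y_n\rangle\le\sigma$. The same bounds hold for $q=0$, and subtraction gives

$$|\langle g_n,q\rangle|\le3\xi+2\sigma.$$

Choose $K$ so that $\xi<\tau(t)$ and $\xi\le t/16$. Since $\rho(u_n)\le\xi$, (13) gives a point $a$ with $f(a)\le t$ and $\|u_n-a\|\le t/2$. Writing $x_n-a=g_n+(y_n-u_n)+(u_n-a)$, we find for $\sigma\le t/8$ that

$$|\langle x_n-a,q\rangle|\le4\xi+2\sigma+t/2\le t .$$

Thus we have a modulus independent of $f$. Lemma 2.1 with $\delta=1/4$ gives $f$ and an orbit each of whose points is within $1/4$ of some $q_j$. For this $j$,

$$\|y_n-q_j\|\le\|x_n-q_j\|+\rho(q_j)\le\tfrac12.$$

So $\|y_n\|\ge1/\sqrt2-1/2$ for all $n$, while $y_n\rightharpoonup0$ because $A\cap C_f=\{0\}$. Hence (c) fails. □

**Remark 3.1** The three compactness conditions met so far are distinct. The unit ball of $\ell^2$ has the Kadec–Klee property, but the projection onto it is not semicompact. The ellipsoid

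$$\Big\{x\in\ell^2:\ \sum_k(x_{2k}^2+k^2x_{2k-1}^2)\le1\Big\}$$

has empty interior and is not compact, so it lacks the Kadec–Klee property. However, it is the unit ball of a Hilbert space with a stronger norm, and its support points lie on the unit sphere of that space. They are therefore points of continuity.

The method also applies when the two ingredients have no common zero. Let $B:H\to H$ be $\nu$-cocoercive, that is, $\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2$ with $\nu>0$. Problem (1) with $\Phi(x,y)=\langle Bx,y-x\rangle$ is the variational inequality $VI(B,C)$. For $0<\gamma<2\nu$, the projection method is

$$x_n=P_C(x_{n-1}-\gamma Bx_{n-1}). \tag{16}$$

If $VI(B,C)$ is solvable, then $x_n$ converges weakly to a solution $p$, and $Bx_n\to Bp$ [22, Theorem 26.14].

**Theorem 3.5** *Let $B$ be $\nu$-cocoercive and $0<\gamma<2\nu$. The following are equivalent.*

(a) *If $z_k\rightharpoonup p$, $Bz_k\to Bp$, and $p$ is not an interior point of $B^{-1}(0)$, then $z_k\to p$.*

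(b) *For every closed convex $C$ for which $VI(B,C)$ is solvable, and every $x_0$, the sequence (16) converges in norm.*

Condition (a) is Browder's condition (S) [25], required outside the interior of the zero set. When $B$ is the Lipschitzian gradient of a convex function, (16) is the gradient projection method.

*Proof* (a)⇒(b). We need only treat the case in which $B$ vanishes on a closed ball of radius $\theta>0$ about the weak limit $p$. Cocoercivity then gives $\langle Bx,x-p\rangle\ge\theta\|Bx\|+\nu\|Bx\|^2$. Hence

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\gamma\theta\|Bx_n\|.$$

Since $\|x_{n+1}-x_n\|\le\gamma\|Bx_n\|$ for $n\ge1$, the orbit has finite length.

(b)⇒(a). Suppose that (a) fails at $p$, with $\|z_k-p\|\to\ell>0$. Replacing $B$ by $x\mapsto\ell^{-1}B(p+\ell x)$, we may assume $p=0$ and $\ell=1$. Put $v=B0$ and $Tx=x-\gamma(Bx-v)$. Then $T$ is nonexpansive, with residual $\rho(x)=\gamma\|Bx-v\|$ and defect $1$ at $0$.

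If $v=0$, then $0$ is a boundary point of $\operatorname{Fix}(T)$, and we take $D$ and $h$ from Lemma 2.2. If $v\ne0$, take $h=v/\|v\|$, an almost fixed sequence in $h^\perp$, and $D=\Delta$. Let $C=C_f$. In both cases $\langle v,a+sh\rangle=s\|v\|$ for $a\in D$. Thus $\langle v,\cdot\rangle\ge0$ on $C$, and $0$ solves $VI(B,C)$.

Let $q\in Z_f(\sigma)$, $\hat q=q+f(q)h\in C$ and $z=P_C(\hat q-\gamma v)$. The projection inequality gives

$$\|\hat q-z\|^2\le\gamma\langle v,\hat q-z\rangle\le\gamma\|v\|\sigma.$$

Since $\|Tq-\hat q\|\le2\sigma$, we obtain

$$\|P_C(q-\gamma Bq)-q\|=\|P_C(Tq-\gamma v)-q\|\le3\sigma+\sqrt{\gamma\|v\|\sigma}.$$

So (11) holds.

Next, the projection inequality tested at $0\in C$ gives $\|x_n\|^2+\gamma\langle v,x_n\rangle\le\langle Tx_{n-1},x_n\rangle$. With cocoercivity this yields

$$\|x_n\|^2+2\gamma\langle v,x_n\rangle\le\|Tx_{n-1}\|^2\le\|x_{n-1}\|^2-(2\nu/\gamma-1)\rho(x_{n-1})^2.$$

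For $\|x_0\|\le1$, the sums $\sum_{n\ge1}\langle v,x_n\rangle$ and $\sum\rho(x_n)^2$ are therefore bounded independently of $f$.

If $v=0$, the second bound and (13) give (H2). If $v\ne0$, write $x_n=a_n+s_nh$ with $a_n\in D$ and $f(a_n)\le s_n$. The first bound gives $\sum s_n\le1/(2\gamma\|v\|)$, and (H2) follows with $a=a_n$. Lemma 2.1 now provides $f$ and an orbit that does not converge strongly. □

We close with three consequences. The first returns to the question of Xu and Ori.

**Corollary 3.1** *Let $T:H\to H$ be nonexpansive with a fixed point, and fix weights $\alpha_n\in(0,1)$ with $\sup\alpha_n<1$. Scheme (2) converges strongly from every starting point, for every finite nonexpansive family that contains $T$ and has a common fixed point, if and only if $T$ is semicompact.*

*Proof* Sufficiency follows from Proposition 1.1. Necessity is the implication (c)⇒(a) of Theorem 3.1, with $N=1$ and $\lambda_n=0$. □

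**Corollary 3.2** *Let $EP(\Phi)\ne\emptyset$, and fix admissible parameters with $\lambda_n=0$. Scheme (3) converges strongly from every starting point, for every finite nonexpansive family with $\Omega\cap EP(\Phi)\ne\emptyset$, if and only if $S_1$ is semicompact.*

*Proof* Use Proposition 1.1 and Theorem 2.1(i) with $N=0$. □

**Corollary 3.3** *Let $A$ be a closed convex set with empty interior that is not boundedly compact. Then there is a bounded closed convex set $C$, meeting $A$ in one point, for which some sequence of alternating projections fails to converge in norm. There is also such a set $C$ for which, from some starting point, neither $\{x_n\}$ nor $\{y_n\}$ in (15) converges in norm.*

*Proof* Some sequence in $A$ converges weakly but not strongly, and its limit is a boundary point. The sets $C$ are those constructed in the proof of Theorem 3.4. Norm convergence of $\{x_n\}$ would imply that of $y_n=P_Ax_n$. □

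Corollary 3.3 applies, for example, to every proper closed subspace of infinite dimension, to the positive cone of $\ell^2$, and to the order interval $\{x\in L^2[0,1]:0\le x\le1\}$.
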